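# Optimally Initialized Tensor Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tensor Program has the same infinite-width limit under every centered iid initialization with the usual variance and light tails. At width $n$, it generally misses that limit by $n^{-1/2}$. We determine how small this error can be made when the initialization is chosen freely. We construct one deterministic initialization, independent of the architecture, the data and the hyperparameters, under which every program with Gevrey nonlinearities (such as tanh, GELU and softmax) has error $n^{-1+o(1)}$. This includes deep feature learning with SGD or Adam. The exponent $1$ is optimal. The initialization has only $n^{o(1)}$ distinct neurons, so a network of $\varepsilon^{-o(1)}$ weighted neurons reproduces infinite-width training to accuracy $\varepsilon$. For nonlinearities that are merely $C^\infty$, no initialization improves on the exponent $1/2$ in the worst case. Finally, a given iid network, Gaussian or not, can be compressed to $n^{o(1)}$ neurons before any data is seen, while its SGD trajectories are preserved to every polynomial accuracy.

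## 1 Introduction

The Master Theorem for Tensor Programs [20] computes the infinite-width limit of any fixed computation built from matrix-vector products and coordinatewise nonlinearities. It led to the parametrization μP [21] and to hyperparameter transfer [22], in which a narrow proxy network is tuned in place of a wide target. The method relies on both networks being close to the same limit. Golikov and Yang [9] proved that this limit does not depend on the law of the iid matrix entries.

The proxy therefore need not be initialized like the target, and we may give it whichever initialization approaches the limit fastest. Changing the iid law does not help. If $A$ has centered iid entries of variance $1/n$, the average entry of $A\mathbf 1$ already has standard deviation $n^{-1/2}$. Is this error inherent in having $n$ neurons, or does it come only from drawing them at random?

We show that for the usual smooth activations it comes from the randomness, and we find the best possible rates. The table gives worst-case errors over bounded families of programs.

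| Initialization of $n$ neurons | Gevrey nonlinearities | $C^\infty$ nonlinearities |
|---|---|---|
| iid | at least $n^{-1/2}$ | at least $n^{-1/2}$ |
| best possible | $n^{-1+o(1)}$ | at least $n^{-1/2-o(1)}$ |
| best possible, with weighted neurons | $O(n^{-s})$ for every $s$ | at least $n^{-1/2-o(1)}$ |

Both upper bounds come from one explicit construction, which serves all programs at once.

With a single wide layer, neurons are points in a space of fixed dimension, and choosing them well is a cubature problem. Wang et al. [17] used this to compress such a layer without changing its training dynamics, which they call the dynamical lottery ticket hypothesis. In a deep network each neuron has $n$ incoming weights, and each matrix is repeatedly applied to vectors that depend on it. Our results cover this case. In particular, we prove a deep version of the dynamical lottery ticket hypothesis for non-Gaussian weights.

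## 2 Setup

Write $\langle x,y\rangle_n=\frac1n\sum_\alpha x_\alpha y_\alpha$, with norm $\|\cdot\|_n$. An *initialization* of width $n$ consists of vectors $v^1,v^2,\ldots\in\mathbb R^n$ and matrices $A^1,A^2,\ldots\in\mathbb R^{n\times n}$. As in [9], a *Tensor Program* starts from $g^m=v^m$ and given scalars $c^m$ for $m\le M_0$. For $m=M_0+1,\ldots,M$ it computes

$$x^m_\alpha=\phi^m(g^{<m}_\alpha,c^{<m}),\qquad g^m=B^mx^m,\qquad c^m=\langle \mathbf 1,x^m\rangle_n. \tag{1}$$

Here $g^{<m}=(g^1,\ldots,g^{m-1})$, and each $B^m$ is one of the symbols $A^l$, $(A^l)^\top$. The output is $\Psi_n=c^M$. Data and hyperparameters enter through the initial scalars, which we regard as part of the program.

**The infinite-width limit.** The limit is described by a centered Gaussian vector $z\in\mathbb R^M$ with covariance $\Sigma$, functions $X^m,G^m$ on $\mathbb R^M$, and numbers $\mathring c^m$. For $m\le M_0$, set $\Sigma_{mm}=1$, $G^m(z)=z^m$ and $\mathring c^m=c^m$. For $m>M_0$, let $T(m)=\{j<m: B^j=(B^m)^\top\}$ and set

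$$X^m=\phi^m(G^{<m},\mathring c^{<m}),\qquad \mathring c^m=\mathbb E X^m(z),\qquad G^m(z)=z^m+\sum_{j\in T(m)}b_{mj}X^j(z), \tag{2}$$

where $b_{mj}=\mathbb E\,\partial_jX^m(z)$. Set $\Sigma_{mj}=\mathbb E X^m(z)X^j(z)$ if $B^j=B^m$. All remaining entries of $\Sigma$ are zero. Since $X^m$ depends only on $z^{<m}$, this is a recursion. Put $\mathring\Psi=\mathring c^M$.

**Randomly initialized Tensor Programs.** A function is *polynomially smooth* if it and all its partial derivatives are polynomially bounded.

**Setup 1.** *The vectors and matrices of the initialization are independent. Each $v^i$ is standard Gaussian. The entries of $\sqrt nA^l$ are iid from a fixed law with mean zero, variance one and all moments finite. The nonlinearities are polynomially smooth.*

**Theorem 1** ([20, 9])**.** *Under Setup 1, $\Psi_n\to\mathring\Psi$ in probability.*

**Optimally initialized Tensor Programs.** We need a bound on how fast derivatives grow with their order.

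**Definition 1.** *A smooth function $f$ is $K$-Gevrey if each of its partial derivatives of order $b\ge0$ is bounded at $x$ by $[K(1+b)(1+|x|)]^{K(1+b)}$. It is Gevrey if this holds for some $K$.*

By Cauchy's estimates, a function with a polynomially bounded holomorphic extension to a strip is Gevrey. This covers polynomials, tanh, sigmoid, softplus, SiLU, GELU, softmax and the cross-entropy loss. The usual cutoffs built from $e^{-1/t}$ are also Gevrey, so the normalization factor $(\epsilon+c)^{-1/2}$, $c\ge0$, has a Gevrey extension.

Sums, products, partial derivatives and compositions of $K$-Gevrey functions of at most $d$ variables are $K'$-Gevrey, where $K'$ depends only on $K$ and $d$. For compositions this follows from Faà di Bruno's formula, which has at most $(db)^b$ terms at order $b$.

**Setup 2.** *The class $\mathcal P_K$ consists of the programs with $M\le K$ that use only $A^1,\ldots,A^K$, have initial scalars in $[-K,K]$, and have $K$-Gevrey nonlinearities.*

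**Theorem 2** (Ours)**.** *There is a deterministic initialization of each width $n$ such that, for every $K$,*

$$\sup_{\mathcal P_K}|\Psi_n-\mathring\Psi|\le n^{-1+o(1)}.$$

*Its neurons fall into $n^{o(1)}$ groups of identical copies. Given a one-dimensional Gauss–Hermite rule, the group sizes and the distinct entries of each vector and matrix are computed with $n^{o(1)}$ operations on real numbers.*

**Weighted Tensor Programs.** Copies need to be stored only once. A *weighted initialization* with $N$ neurons is an initialization of width $N$ together with positive weights $w_\alpha$ summing to one. Programs are run with the inner product $\sum_\alpha w_\alpha x_\alpha y_\alpha$, and transposes are replaced by adjoints for this inner product.

If $w_\alpha=n_\alpha/n$ for integers $n_\alpha$, this is exactly an ordinary program of width $n$ with $n_\alpha$ copies of neuron $\alpha$ and matrix entries $A_{\alpha\beta}/n_\beta$. It costs as much to run as a program of width $N$. Merging the copies in Theorem 2 gives the following.

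**Corollary 1.** *There is a deterministic weighted initialization with at most $N$ neurons whose error is $O(N^{-s})$ uniformly on $\mathcal P_K$, for every $K$ and $s$.*

**Optimality.** The lower bounds allow random initializations with arbitrary dependence. Errors are measured in root mean square.

**Theorem 3** (Ours)**.**

*(a) There is $K$ such that every initialization of width $n$ has error at least $n^{-1-o(1)}$ on some program in $\mathcal P_K$.*

*(b) For each $\gamma>0$ there is $K$ such that, for large $N$, every weighted initialization with $N$ neurons has error at least $\exp(-(\log N)^{1+\gamma})$ on some program in $\mathcal P_K$.*

*(c) There are constants $D_0,D_1,\ldots$ such that every weighted initialization with $N$ neurons has error at least $N^{-1/2-o(1)}$ on some program of the following form. It averages $\psi(A^1\phi(v^1))$, where $\|\phi^{(b)}\|_\infty,\|\psi^{(b)}\|_\infty\le D_b$ for all $b$.*

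Thus the exponent in Theorem 2 is sharp, and the number of neurons in Corollary 1 cannot be made polylogarithmic in the accuracy. Moreover, Definition 1 cannot be replaced by polynomial smoothness. We prove Theorem 3 in Appendix A.

**Compressing a given network.** The next result reproduces one finite random network, including its fluctuations around the limit. We prove it in Appendix B.

**Theorem 4** (Ours)**.** *Consider Setup 1, and fix a countable list of programs whose initial scalars are left free. From the initialization alone one can construct a set $S\subseteq[n]$ of size $n^{o(1)}$ and a weighted initialization on $S$, with vectors $v^i|_S$, that has the following property. Let $\tilde g^m,\tilde c^m$ be the vectors and scalars it produces. For every program in the list and all $R,s>0$, with probability tending to one,*

$$\sup_{c^1,\ldots,c^{M_0}\in[-R,R]}\ \max_{m\le M,\ \alpha\in S}\big(|\tilde g^m_\alpha-g^m_\alpha|+|\tilde c^m-c^m|\big)\le n^{-s}.$$

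## 3 Applications

**Setup 3.** *A network of fixed architecture is trained in μP by SGD, for a fixed number of steps with a fixed batch size. Its forward pass has the form (1), and its nonlinearities and loss are Gevrey. Its hidden matrices are initialized as multiples of the $A^l$. Its input weights, output weights (in their μP scaling) and biases are coordinatewise Gevrey images of the $v^i$. Inputs, labels and hyperparameters range over a fixed compact set.*

Uniform and truncated Gaussian laws are Gevrey images of the Gaussian law, so the limits of those initializations are included. All training runs in Setup 3 are programs [21] in a single class $\mathcal P_K$. For example, a trained hidden matrix has the form $A^l-\frac\eta n\sum_t\delta_tx_t^\top$. Applying it to $x$ requires only $A^lx$ and the scalars $\langle x_t,x\rangle_n$.

**Feature learning.** Theorem 2 applies directly.

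**Corollary 2.** *Consider Setup 3 with the initialization of Theorem 2. At every step, the outputs, losses and feature kernels are within $n^{-1+o(1)}$ of their μP limits, uniformly over data and hyperparameters.*

Only the initial weights have changed: the architecture and the optimizer are the usual ones. The squared distance to the infinite-width predictions is $n^{-2+o(1)}$ at most, against the $1/n$ of the variance-limited scaling law [4]. Appendix C extends Corollaries 1–3 to Adam.

**Hyperparameter transfer.** Let $\mathring{\mathcal L}(\theta)$ be the infinite-width validation loss after training with hyperparameters $\theta$. By Theorem 1, it is the limiting loss of a wide target with any iid law from Setup 1. Corollary 1 gives the following.

**Corollary 3.** *Under Setup 3, a weighted proxy with $\varepsilon^{-o(1)}$ neurons has validation loss within $\varepsilon$ of $\mathring{\mathcal L}(\theta)$ for all $\theta$. Hence its optimal hyperparameters are $2\varepsilon$-optimal for $\mathring{\mathcal L}$. The initialization of the proxy does not depend on the task.*

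An iid proxy whose loss fluctuates on the scale $n^{-1/2}$ (see [19]) needs width of order $\varepsilon^{-2}$ to match the loss curve this closely.

**Dynamical lottery tickets.** A finite library of smooth layers and losses generates only countably many programs, once real constants are treated as initial scalars. Theorem 4 therefore applies to all of them together.

**Corollary 4.** *Fix such a library. An iid initialization of width $n$ as in Setup 1 can be compressed to $n^{o(1)}$ weighted neurons before any data is seen. For each architecture and training length in Setup 3 and each $s$, with probability tending to one, the compressed network trained by itself matches the outputs of the full network within $n^{-s}$ at every step. This holds simultaneously for all data and hyperparameters.*

## 4 Proof of Theorem 2

Let $\log^*n$ be the iterated logarithm, and put

$$r=\lceil n^{1/\log^*n}\rceil,\qquad Q=r^3.$$

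Then $r\to\infty$ and $r=n^{o(1)}$. We assume that $n$ is large. Constants $C$ depend only on $K$ and may change from line to line. We write $a\prec b$ if $a\le r^Cb$ for all $n\ge C$. We shall prove $|\Psi_n-\mathring\Psi|\prec1/n$.

**Limitations of earlier techniques.** The interpolation in [9] compares two iid initializations, both of which fluctuate on the scale $n^{-1/2}$. Moment matching [17] removes such fluctuations in a space of fixed dimension. Here $Ax$ must look Gaussian for every $x$ that any program can produce. These vectors form an infinite-dimensional family, which itself depends on $A$.

**Our proof.** We realize all limits (2) on one Gaussian space. A matrix sends the $k$-th Hermite polynomial to a Gaussian coordinate reserved for it, and it has a second term that accounts for its transpose. The main estimate says that rapid decay of Hermite coefficients survives a Gevrey nonlinearity. Every program therefore stays close to the span of the first $r$ Hermite polynomials, and cubature nodes can serve as neurons.

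Let $\omega$ be standard Gaussian in $\mathbb R^Q$, and let $H_p$ be the orthonormal Hermite polynomials. For a multi-index $\kappa\in\mathbb Z_{\ge0}^Q$, put

$$H_\kappa(\omega)=\prod_jH_{\kappa_j}(\omega_j),\qquad W(\kappa)=\prod_j(1+j\kappa_j).$$

Then

$$\sum_\kappa W(\kappa)^{-2}\le\prod_j\Big(1+\frac{\pi^2}{6j^2}\Big)\le e^{\pi^4/36}<15. \tag{3}$$

List the multi-indices as $\kappa(1),\kappa(2),\ldots$ with $W$ nondecreasing. By (3), $W(\kappa(k))\ge\sqrt{k/15}$.

Write $\hat f(\kappa)=\mathbb E fH_\kappa$ and $\|f\|_{(s)}=\sup_\kappa W(\kappa)^s|\hat f(\kappa)|$. For a linear form $\sum_ja_j\omega_j$, this norm equals $\max_j(1+j)^s|a_j|$. By (3), for $t>0$,

$$\sum_{W(\kappa)\ge t}W(\kappa)|\hat f(\kappa)|\le15\,t^{-s}\|f\|_{(s+3)}. \tag{4}$$

Let $E_C$ be the $C$-fold iterate of $\exp$. A continuous function $f$, which may depend on $n$ and on the program, is *tame* if $\|f\|_{(s)}\le E_C(s)$ for all integers $s\ge1$.

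For $s=8\log^*n$ we have $r^{-s/2}\le n^{-4}$ and $15^{s/2}E_C(s+3)=n^{o(1)}$. So (4) gives, for tame $f$ and large $n$,

$$\sum_{W(\kappa)\ge\sqrt{r/15}}W(\kappa)|\hat f(\kappa)|\le n^{-2}. \tag{5}$$

We also use the inequality $|H_p(x)|\le e^{x^2/4}$ [10]. It shows that the Hermite series of a tame $f$ converges locally uniformly, and hence equals $f$ at every point.

**Lemma 1.** *For all $K,d$ there is an integer $C$, independent of the dimension of $\omega$, with the following property. Let $\Phi:\mathbb R^d\to\mathbb R$ be $K$-Gevrey, let $s\ge1$ be an integer, and let $R\ge2$. If $z_1,\ldots,z_d$ are linear forms with $\|z_i\|_{(2s+C)}\le R$, then*

$$\|\Phi(z_1,\ldots,z_d)\|_{(s)}\le\exp(Cs^4R).$$

*In particular, a Gevrey function of tame linear forms is tame.*

The next lemma chooses the neurons $\omega^1,\ldots,\omega^n$. Inside $\langle\cdot,\cdot\rangle_n$, and whenever a vector is required, a function $f$ stands for $(f(\omega^\alpha))_{\alpha\le n}$.

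**Lemma 2.** *There are points $\omega^1,\ldots,\omega^n$ in the box $[-2\sqrt Q,2\sqrt Q]^Q$, taking at most $15Q^2+2$ distinct values, with the following properties.*

*(i) $\|H_\kappa\|_n\le6W(\kappa)$ for all $\kappa$.*

*(ii) Let $f$ be tame with $|f|\prec1$ on the box. Let $y=1$, or $y=\omega_j$ with $j<r^2$. Then $|\langle y,f\rangle_n-\mathbb E\,yf|\prec1/n$.*

*The distinct points and their multiplicities are computed with $Q^{O(1)}$ operations.*

**The initialization.** For $a\ge0$ and $k\ge1$, let $\xi^a_k$ be the coordinate of $\omega$ with index $2^a(2k-1)$, or zero if this index exceeds $Q$. Different pairs $(a,k)$ have different indices.

Apply Gram–Schmidt for $\langle\cdot,\cdot\rangle_n$ to $H_{\kappa(1)},\ldots,H_{\kappa(r)}$. Call the resulting vectors $e_1,\ldots,e_r$, with $e_k=0$ in case of linear dependence. Let $P$ be the orthogonal projection onto their span. Define

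$$v^i=\xi^0_i,\qquad A^lx=\sum_{k\le r}\Big(\xi^{2l-1}_k\langle e_k,x\rangle_n+e_k\langle\xi^{2l}_k,x\rangle_n\Big). \tag{6}$$

Neurons with the same point $\omega^\alpha$ are identical copies. The claims of Theorem 2 about size and cost thus follow from Lemma 2.

Transposing (6) exchanges $2l-1$ and $2l$. Hence each line of a program has indices $a(m),a'(m)$ such that

$$B^mx=\sum_{k\le r}\Big(\xi^{a(m)}_k\langle e_k,x\rangle_n+e_k\langle\xi^{a'(m)}_k,x\rangle_n\Big). \tag{7}$$

We have $a(j)=a(m)$ exactly when $B^j=B^m$, and $a(j)=a'(m)$ exactly when $B^j=(B^m)^\top$. Also $\|B^m\|_{\rm op}\le4r\sqrt Q\prec1$. For large $n$, every coordinate $\xi^a_k$ used by a program in $\mathcal P_K$ has index below $r^2$.

We compare the program with functions of $\omega$. For $m\le M_0$, let $\bar z^m=\xi^0_m$. For $m>M_0$, let

$$\bar x^m=X^m(\bar z),\qquad \bar z^m=\sum_{k\le r}\langle e_k,\bar x^m\rangle_n\,\xi_k^{a(m)}.$$

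Put $\bar g^m=G^m(\bar z)$. The $\bar z^m$ are linear forms in $\omega$ with deterministic coefficients, so they are jointly Gaussian. Let $\bar\Sigma$ be their covariance.

**Proposition 1.** *For every program in $\mathcal P_K$ and every $m\le M$:*

*(a) $\bar z^m$ is tame;*

*(b) $|\bar\Sigma_{mj}-\Sigma_{mj}|\prec1/n$ for all $j\le m$;*

*(c) $\|g^m-\bar g^m\|_n+|c^m-\mathring c^m|\prec1/n$.*

Theorem 2 follows from (c) with $m=M$.

**Proof of Proposition 1.** By induction on (2), the functions $X^m,G^m$ are $C$-Gevrey, and $\mathring c^m,b_{mj},\Sigma_{mj}$ are bounded by $C$. The proposition is immediate for $m\le M_0$. Suppose it holds for all lines before $m$.

Let $\Phi$ be a $C$-Gevrey function of $z^{<m}$. By Lemma 1, $\Phi(\bar z)$ is tame. On the box, $|\bar z^j|\le2\sqrt Q\,\|\bar z^j\|_{(2)}\prec1$ for $j<m$. Hence $|\Phi(\bar z)|\prec1$ there, and Lemma 2(ii) applies to $\Phi(\bar z)$.

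Take $z$ independent of $\bar z$. Gaussian interpolation and (b) give

$$|\mathbb E\Phi(\bar z)-\mathbb E\Phi(z)|=\frac12\Big|\sum_{i,j<m}(\bar\Sigma-\Sigma)_{ij}\int_0^1\mathbb E\,\partial_{ij}\Phi(\sqrt t\,\bar z+\sqrt{1-t}\,z)\,dt\Big|\prec\frac1n. \tag{8}$$

This identity also holds for singular covariances. Finally, Lemma 2(i) and (5) give

$$\|\bar x^j-P\bar x^j\|_n\le6n^{-2}\qquad(M_0<j\le m). \tag{9}$$

*Part (a).* The vector $e_k$ is orthogonal to $H_{\kappa(i)}$ for $i<k$. By Lemma 2(i) and (4),

$$|\langle e_k,\bar x^m\rangle_n|\le90\,(k/15)^{-s}\|\bar x^m\|_{(2s+3)}.$$

The index $j$ of $\xi_k^{a(m)}$ satisfies $1+j\le Ck$. Thus $\|\bar z^m\|_{(s)}\le C^s\|\bar x^m\|_{(2s+3)}$, and $\bar z^m$ is tame.

*Part (b).* If $j\le M_0$ or $B^j\ne B^m$, the forms $\bar z^m$ and $\bar z^j$ use disjoint coordinates, so both covariances vanish. Otherwise $\bar\Sigma_{mj}=\langle P\bar x^m,P\bar x^j\rangle_n$. Apply (9), and then Lemma 2(ii) and (8) with $\Phi=X^mX^j$. These replace $\bar\Sigma_{mj}$ by $\mathbb EX^m(z)X^j(z)=\Sigma_{mj}$ with error $\prec1/n$.

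*Part (c).* For $j<m$ we have $\|g^j-\bar g^j\|_\infty\le\sqrt n\,\|g^j-\bar g^j\|_n\le1$. So the arguments of $\phi^m$ in both $x^m$ and $\bar x^m$ lie in a ball of radius $\prec1$. On this ball $\phi^m$ has Lipschitz constant $\prec1$. Therefore

$$\|x^m-\bar x^m\|_n\prec1/n. \tag{10}$$

The bound on $c^m$ follows from (10), Lemma 2(ii) and (8).

It remains to compute $B^m\bar x^m$, which is within $\prec1/n$ of $g^m$. The first sum in (7) equals $\bar z^m$ by definition. For the second sum, Gaussian integration by parts gives

$$\mathbb E\,\xi_k^{a'(m)}\bar x^m=\sum_{j\in T(m)}\langle e_k,\bar x^j\rangle_n\;\mathbb E\,\partial_jX^m(\bar z).$$

By Lemma 2(ii) and (8), uniformly in $k\le r$,

$$\Big|\langle\xi_k^{a'(m)},\bar x^m\rangle_n-\sum_{j\in T(m)}b_{mj}\langle e_k,\bar x^j\rangle_n\Big|\prec\frac1n.$$

Multiply by $e_k$ and sum over $k\le r$. The second sum in (7) is then $\sum_{j\in T(m)}b_{mj}P\bar x^j$, up to an error $\prec1/n$ in $\|\cdot\|_n$. By (9) we may remove $P$. Thus $B^m\bar x^m$ is within $\prec1/n$ of $\bar z^m+\sum_{j\in T(m)}b_{mj}\bar x^j=\bar g^m$. □

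### 4.1 Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Put $f=\Phi(z)$. Fix $\kappa$, and let $W=W(\kappa)$ and $L=2+s\log W$. The constants $C_1,C_2,\ldots$ depend on $K$ and $d$, but not on $C$.

*Reduction to plane waves.* Each $z_i$ has variance at most $R^2$. Let $\chi:\mathbb R^d\to[0,1]$ be a Gevrey cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Put $F=\Phi\cdot\chi(\cdot/\rho)$, where $\rho=(RL)^{C_1}$. By Gaussian tail bounds, $\|f-F(z)\|_{L^2}\le e^{-L}$ if $C_1$ is large.

Let $b=\lceil L\rceil+d+1$. The derivatives of $F$ of order $b$ are bounded by $(RL)^{C_2b}$. Write $F(x)=\int e^{i\lambda\cdot x}\tilde F(\lambda)\,d\lambda$. The trivial bound and $b$ integrations by parts give

$$|\tilde F(\lambda)|\le\min\big\{(RL)^{C_3},\ (RL)^{C_3b}|\lambda|^{-b}\big\}.$$

Hence there is $\Lambda=(RL)^{C_4}$ with $\int_{|\lambda|>\Lambda}|\tilde F|\le e^{-L}$. Consequently,

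$$|\hat f(\kappa)|\le2e^{-L}+(RL)^{C_5}\sup_{|\lambda|\le\Lambda}|\mathbb E\,e^{i\lambda\cdot z}H_\kappa|. \tag{11}$$

*Coefficients of a plane wave.* For $|\lambda|\le\Lambda$, write $\lambda\cdot z=\sum_ja_j\omega_j$. Then $|a_j|\le(RL)^{C_6}(1+j)^{-2s-C}$. Take $C\ge4C_6$ and put $J=(RL)^{1/4}$, so that $|a_j|(1+j)^{2s}\le1$ for $j\ge J$.

Since $\mathbb E\,e^{ia\omega_1}H_p(\omega_1)=e^{-a^2/2}(ia)^p/\sqrt{p!}$, we have

$$W^{2s}\,|\mathbb E\,e^{i\lambda\cdot z}H_\kappa|=\prod_j(1+j\kappa_j)^{2s}\,\mathbb P(Y_j=\kappa_j)^{1/2},\qquad Y_j\sim\mathrm{Poisson}(a_j^2).$$

A factor with $j\ge J$ is at most $\big((1+j)^{2s}|a_j|\big)^{\kappa_j}\le1$.

For the other factors, the identity $\mathbb EY_j^p=a_j^2\,\mathbb E(1+Y_j)^{p-1}$ gives $\|1+Y_j\|_{L^p}\le a_j^2+p$ by induction on $p$. A factor with $j<J$ is therefore at most

$$j^{2s}\big(\mathbb E(1+Y_j)^{4s}\big)^{1/2}\le\big(J(a_j^2+4s)\big)^{2s}.$$

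There are fewer than $J$ such factors, so their product is at most $\exp(C_7s^2\sqrt{RL})$.

Insert this into (11) and multiply by $W^s=e^{L-2}$. We obtain

$$W^s|\hat f(\kappa)|\le1+\exp\big(C_8s^2\sqrt{RL}-L+2\big)\le1+\exp\big(C_8^2s^4R/4+2\big).$$

This is at most $\exp(Cs^4R)$ when $C$ is large enough. □

**Proof of Lemma 2.** Let $\nu$ be the $Q$-point Gauss rule for $\mathcal N(0,1)$. It has positive weights, is exact up to degree $2Q-1$, and has nodes in $[-2\sqrt Q,2\sqrt Q]$. By the Gauss remainder formula, its even moments do not exceed the Gaussian ones (see [16] for these facts). Hence

$$\int e^{x^2/2}d\nu\le e^2\int e^{(1-1/Q)x^2/2}d\nu\le e^2\sqrt Q.$$

*One function controls all degrees.* Define

$$\theta_j(x)=\sum_{p<Q}\frac{H_p(x)^2}{(1+jp)^2}+\frac{e^{x^2/2}}{(jQ)^2},\qquad\Theta(\omega)=\prod_{j\le Q}\theta_j(\omega_j).$$

Then $H_p^2\le(1+jp)^2\theta_j$ for every $p\ge0$, so $H_\kappa^2\le W(\kappa)^2\Theta$ for every $\kappa$. For $Q\ge8$ we have $\int\theta_j\,d\nu\le1+2/j^2$. Thus $\int\Theta\,d\nu^{\otimes Q}\le e^{\pi^2/3}<27$.

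*Pruning.* Let $I=\{\kappa:W(\kappa)\le Q\}$. By (3), $|I|\le15Q^2$. The rule $\nu^{\otimes Q}$ integrates $H_\kappa$ exactly for $\kappa\in I$.

By Carathéodory's theorem, a finitely supported positive measure can be replaced by one on at most $p$ of its atoms, preserving any $p$ given integrals. We obtain a probability measure $\mu$ with at most $|I|+1$ atoms that is exact for $\kappa\in I$ and satisfies $\int\Theta\,d\mu<27$. In particular,

$$\int H_\kappa^2\,d\mu\le27\,W(\kappa)^2\quad\text{for all }\kappa. \tag{12}$$

To compute $\mu$, add one coordinate at a time. At step $j$, take the product of the current measure with $\nu$. Prune it, preserving the integrals of $\prod_{i\le j}\theta_i(\omega_i)$ and of the $H_\kappa$ with $\kappa\in I$ supported on the first $j$ coordinates. These functions are products, and $I$ is closed under setting coordinates to zero, so their integrals remain those of $\nu^{\otimes j}$. Each step is linear algebra in dimension $Q^{O(1)}$.

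*Rounding.* Repeat each atom of mass $w$ exactly $\lfloor nw\rfloor$ times, and put the remaining points at the origin. Since $|H_\kappa(0)|\le1$, (12) gives (i).

The empirical measure of the points is within $(|I|+1)/n\prec1/n$ of $\mu$ in total variation. As $|yf|\prec1$ on the box, it suffices to prove (ii) for $\mu$.

Split $f=f_0+f_1$, where $f_0$ contains the Hermite terms with $W(\kappa)\le r$. Multiplication by $\omega_j$ changes $\kappa_j$ by one, which multiplies $W$ by at most $1+j\le r^2$. So $\mu$ integrates $yf_0$ exactly. By (5) and (12), both $|\int yf_1\,d\mu|$ and $|\mathbb E\,yf_1|$ are $\prec n^{-2}$. □

## 5 Related works

Theorem 1 is due to Yang [20] for Gaussian matrices and to Golikov and Yang [9] in general. Convergence at rate $n^{-1/2}$ for Gaussian programs was proved in [1] for forward passes and in [24] for backward passes and gradient descent. Wen et al. [19] proved a central limit theorem for a class of programs and applied it to hyperparameter transfer. All of these concern iid weights.

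The closest earlier result is that of Wang et al. [17]. They compress a symmetric function of many objects of fixed dimension to polylogarithmically many weighted objects, and they deduce that one wide layer can be compressed before training. Wang, Wang and Ziyin [18] compress the function computed by a given deep perceptron, by matching derivatives layer by layer. Appendix B also matches derivatives, but it must additionally reproduce each matrix and its transpose throughout training. The lottery ticket hypothesis originates in [8]. Quadrature in place of random features, for a single untrained layer, was studied in [2, 7].

Several of our tools are borrowed. The operator view of (2) appears in [23], and in [6] for linear networks. Hermite bases for iterative algorithms appear in [11]. Matrices that sample a kernel, as (6) does, are used in the multilayer mean-field theory of [13]. Lemma 1 is in the spirit of the Hermite summability estimates for lognormal PDEs [3]. The pruning step is the standard proof of Tchakaloff's theorem, iterated as in the recombination method [12]. The proof of Theorem 3(b) is a quantitative form of the classical rank bound on the number of cubature nodes [15]. The proof of Theorem 3(c) uses the positivity argument for quadrature lower bounds [14].

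## 6 Limitations of our results

First, the results are asymptotic for programs of fixed size. The $o(1)$ in Theorem 2 is $C/\log^*n$, and our intermediate estimates are towers of exponentials in the program length. We claim no improvement at practical widths.

Second, ReLU is not covered. Theorem 3(c) concerns the worst case over a family, and it leaves open the best rate for each fixed $C^\infty$ program.

Third, the vectors and matrices in (6) are designed together. Extra random vectors, such as independently drawn dropout masks, are not covered. The matrices have rank $n^{o(1)}$, so the spectral laws that follow from Theorem 1 by using random probe vectors do not hold for them.

Finally, Theorem 4 keeps a subset of the neurons but recomputes the matrices between them. It is therefore not pruning in the literal sense of [8].

## 7 Conclusions

The infinite-width limit is the same for all standard iid initializations, but a designed initialization reaches it faster. For Gevrey programs, the optimal error at width $n$ is $n^{-1+o(1)}$, and it is superpolynomially small when neurons carry weights. A single deterministic construction attains both rates for all architectures, datasets and hyperparameters.

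## A Proof of Theorem 3

Throughout, $Z\sim\mathcal N(0,1)$.

**Part (a).** Let $\chi:\mathbb R\to[0,1]$ be Gevrey, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. The programs $\Psi^t=\langle\mathbf 1,\chi(v^1-t)\rangle_n$, $t\in\mathbb R$, all belong to one class $\mathcal P_K$. Choose $t$ with $\mathbb P(Z>t)=1/(2n)$.

If some $v^1_\alpha\ge t+1$, then $\Psi^t\ge1/n$, while its limit is at most $1/(2n)$. Otherwise $\Psi^{t+1}=0$, while its limit is at least $\mathbb P(Z>t+2)=n^{-1-o(1)}$. One of the two cases has probability at least $1/2$. □

**A family of programs for (b) and (c).** Let $d=\lceil\log_2(8N)\rceil$. Let $\chi$ now be a nonzero Gevrey bump with support in $[0,1]$ and values in $[0,1]$. For $0<\eta\le1$, put

$$\phi_i(x)=\eta\,\chi(dx-i+1),\qquad i=1,\ldots,d.$$

These functions live on disjoint intervals. The numbers $u_i=\mathbb E\phi_i(Z)^2$ lie in $[c\eta^2/d,1]$ for a constant $c>0$.

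Define $y_\alpha\in\mathbb R^d$ by $y_{\alpha i}=(A^1\phi_i(v^1))_\alpha$. For $\theta\in\{-1,0,1\}^d$, consider the program that averages $\cos\big(\Lambda A^1\sum_i\theta_i\phi_i(v^1)\big)$. Its value and its limit are

$$S(\theta)=\sum_\alpha w_\alpha\cos(\Lambda\,\theta\cdot y_\alpha),\qquad\mathring S(\theta)=\exp\Big(-\frac{\Lambda^2}2\sum_i\theta_i^2u_i\Big).$$

**Part (b).** Take $\Lambda=1$ and $\eta=\exp(-d^{\gamma/2})$. Since $\eta d^b\le(2b/\gamma)^{2b/\gamma}$ for $b\ge\gamma/2$, and $\eta d^b\le1$ for smaller $b$, these programs belong to $\mathcal P_K$ for some $K=K(\gamma)$.

Consider matrices indexed by $\sigma,\sigma'\in\{0,1\}^d$. The matrix $S(\sigma-\sigma')$ has rank at most $2N<2^d$. The matrix $\mathring S(\sigma-\sigma')$ is a tensor product of $2\times2$ matrices, and its least eigenvalue is

$$\prod_i(1-e^{-u_i/2})\ge\Big(\frac{c\eta^2}{4d}\Big)^d.$$

For every realization, the Frobenius norm of the difference is at least this large. Averaging over the $4^d$ entries, some $\theta$ has root-mean-square error at least $(c\eta^2/(8d))^d$. For large $N$ this exceeds $\exp(-(\log N)^{1+\gamma})$. □

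**Part (c).** Take $\eta=e^{-\log^2d}$, $\Lambda=d^2/\eta$ and $\psi(x)=e^{-\log^2\Lambda}\cos(\Lambda x)$. We have $t^be^{-\log^2t}\le e^{b^2/4}$ for all $t>0$. So the derivative bounds hold with $D_b=e^{b^2/4}\max(1,\|\chi^{(b)}\|_\infty)$.

Let $\theta=\sigma-\sigma'$, with $\sigma,\sigma'$ independent and uniform on $\{0,1\}^d$. For every $y\in\mathbb R^d$,

$$\mathbb E_\theta\cos(\theta\cdot y)=\prod_i\cos^2(y_i/2)\ge0.$$

Expand $S(\theta)^2$ using $2\cos a\cos b=\cos(a-b)+\cos(a+b)$, and keep only the difference terms on the diagonal. This gives

$$\mathbb E_\theta S(\theta)^2\ge\frac12\sum_\alpha w_\alpha^2\ge\frac1{2N}.$$

The event $\theta=0$ contributes $2^{-d}\le1/(8N)$. Hence some fixed $\theta\ne0$ has $\mathbb E S(\theta)^2\ge3/(8N)$, where the expectation is over the initialization.

For this $\theta$, $\mathring S(\theta)\le e^{-cd^3/2}=o(N^{-1/2})$. The program with test function $\psi$ therefore has error at least $e^{-\log^2\Lambda}/(2\sqrt N)$ for large $N$. Since $\log^2\Lambda=O((\log\log N)^4)$, this is $N^{-1/2-o(1)}$. □

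## B Proof of Theorem 4

We use one result of [9]. Under Setup 1, with deterministic initial scalars that converge as $n\to\infty$, every vector $x$ of a program satisfies

$$\sup_n\mathbb E\|x\|_n^2<\infty. \tag{13}$$

This is Lemma 15 there, in the case with no derivatives. The bound is uniform over initial scalars in a compact set, since otherwise it would fail along a convergent sequence of them.

**Lemma 3.** *Let $\mathcal Z\subseteq\mathbb R^n$ be a subspace of dimension $q$. There are a set $S\subseteq[n]$ with $|S|\le2q$ and weights $w_\alpha\ge1/(2n^2)$ such that $\sum_{\alpha\in S}w_\alpha f_\alpha=\langle\mathbf 1,f\rangle_n$ for all $f\in\mathcal Z$.*

*Proof.* Fix a basis of $\mathcal Z$, and choose a set $S_0$ of $q$ coordinates on which its determinant is largest in absolute value. By Cramer's rule, each coordinate functional on $\mathcal Z$ is a combination of those in $S_0$ with coefficients in $[-1,1]$.

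Keep the weight $1/n$ on each point of $S_0$. Prune the rest of the uniform measure to at most $q$ atoms by Carathéodory's theorem. Delete the atoms of weight below $1/(2nq)$, transferring their contributions to $S_0$ through the combinations above. Each weight in $S_0$ changes by at most $1/(2n)$. □

**Reduction.** It suffices to treat a finite list of programs with fixed $R,s,\delta>0$, and to obtain $|S|\le n^\delta$. Indeed, let stage $i$ consist of the first $i$ programs with $R=s=1/\delta=i$. Choose increasing $n_i$ such that stage $i$ succeeds with probability at least $1-1/i$ for $n\ge n_i$. Then use stage $i$ for $n_i\le n<n_{i+1}$.

**A small subspace.** Let $\theta\in[-R,R]^p$ denote the initial scalars, with $p$ the largest number used in the list. Fix an integer $t$, to be chosen below. Differentiating (1) line by line shows that each $\theta$-derivative of a program vector is a vector of another polynomially smooth program.

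On the cube we have the elementary bound

$$\sup|f|^2\le C\sum_{\beta\in\{0,1\}^p}\int|\partial^\beta f|^2.$$

Apply it to each coordinate, sum over coordinates, and use (13). Each $\theta$-derivative $y$ of a program vector then satisfies $\mathbb E\sup_\theta\|y\|_\infty^2=O(n)$. Also $\mathbb E\|A^l\|_F^2=n$. So, with probability tending to one:

- all program vectors and their $\theta$-derivatives of order at most $t$ have entries bounded by $n$ on the whole cube;
- all matrices in use satisfy $\|A^l\|_{\rm op}\le n$.

It is important that the bound $n$ does not depend on $t$. We work on this event.

Split the cube into $O(n^{\delta/3})$ cells of side at most $n^{-\delta/(3p)}$. Let $\mathcal X$ be the span of the derivatives of order below $t$ of all the $x^m$, evaluated at the centers of the cells. Then $\dim\mathcal X=O(n^{\delta/3})$. By Taylor's theorem, every $x^m(\theta)$ is within

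$$\eta=O\big(n^{1-t\delta/(3p)}\big)$$

of $\mathcal X$ in the maximum norm.

**The compressed network.** Let $\mathcal Y$ be spanned by $\mathbf 1$, $\mathcal X$, and the spaces $A^l\mathcal X$ and $(A^l)^\top\mathcal X$ for the matrices in use. Apply Lemma 3 to the span of entrywise products of two vectors of $\mathcal Y$. Then $|S|=O(n^{2\delta/3})$ and the weights sum to one. The restriction map $\mathcal R:\mathcal Y\to L^2(w)$ is an isometry. Define

$$\tilde A^l=\mathcal R\,P_{\mathcal Y}A^l\,\mathcal R^*,$$

where $P_{\mathcal Y}$ is the orthogonal projection onto $\mathcal Y$. Its adjoint is $\mathcal R\,P_{\mathcal Y}(A^l)^\top\mathcal R^*$. Hence for $x'\in\mathcal X$ and every line $m$,

$$\tilde B^m(x'|_S)=(B^mx')|_S,\qquad\sum_{\alpha\in S}w_\alpha x'_\alpha=\langle\mathbf 1,x'\rangle_n. \tag{14}$$

As operators for the maximum norm, both $B^m$ and $\tilde B^m$ have norm at most $2n^2$. For $\tilde B^m$ this uses the lower bound on the weights.

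**Propagation of errors.** Let $\epsilon_m$ be the largest error, over $S$ and $\theta$, in the vectors and scalars of the first $m$ lines. Then $\epsilon_{M_0}=0$.

Suppose $\epsilon_{m-1}\le1$. The arguments of $\phi^m$ are then bounded by $n+1$, so $\|\tilde x^m-x^m|_S\|_\infty\le n^C\epsilon_{m-1}$. Apply (14) to a vector $x'\in\mathcal X$ within $\eta$ of $x^m$. This gives

$$\epsilon_m\le n^C(\epsilon_{m-1}+\eta),$$

where $C$ depends on the programs but not on $t$. For $t$ large enough, induction yields $\epsilon_M\le n^{-s}/2$. □

## C Adaptive optimizers

Adam [5] applies a nonlinear function to each entry of the gradient. To express it, Yang and Littwin [23] allow lines of the form

$$x^m_\alpha=\frac1n\sum_\beta\phi^m(g^{<m}_\alpha,g^{<m}_\beta,c^{<m}). \tag{15}$$

The limit is given by (2) with

$$X^m(z)=\mathbb E_{z'}F(z,z'),\qquad F(z,z')=\phi^m\big(G^{<m}(z),G^{<m}(z'),\mathring c^{<m}\big),$$

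where $z'$ is an independent copy of the Gaussian vector. We take the Adam update with its regularizer under the square root. As a function of the past gradient entries $u_t$, it has the form $\sum_ta_tu_t/(\epsilon^2+\sum_tb_tu_t^2)^{1/2}$ with $b_t\ge0$. It is Gevrey, uniformly when $\epsilon$ is bounded away from zero.

**Proposition 2.** *Theorem 2 holds, with the same initialization, when lines (15) are allowed.*

*Proof.* The function $X^m$ is $C$-Gevrey, because $F$ is and $\mathbb E(1+|z'|)^p\le(Cp)^p$ for $p\ge1$. In the proof of Proposition 1, only (10) needs a new argument.

Let $f(\omega,\omega')=F(\bar z(\omega),\bar z(\omega'))$. The local Lipschitz bound used for (10) puts $x^m$ within $\prec1/n$ of $\frac1n\sum_\beta f(\cdot,\omega^\beta)$ in $\|\cdot\|_n$. Replacing this average by an integral against the measure $\mu$ of Lemma 2 costs $\prec1/n$, since $|f|\prec1$ on the box.

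Interleave the coordinates of $\omega$ and $\omega'$. This multiplies the norm $\|\cdot\|_{(s)}$ of a linear form by at most $2^s$. Lemma 1 then gives

$$|\hat f(\kappa,\kappa')|\le E_C(s)\,\big(W(\kappa)W(\kappa')\big)^{-s}.$$

The measure $\mu$ is exact for $W(\kappa')\le Q$. By Lemma 2(i), (12) and the choice of $s$ used for (5),

$$\Big\|\int f(\cdot,\omega')\,d\mu(\omega')-\mathbb E_{\omega'}f(\cdot,\omega')\Big\|_n\le36\sum_\kappa\sum_{W(\kappa')>Q}W(\kappa)W(\kappa')\,|\hat f(\kappa,\kappa')|\prec n^{-2}.$$

Finally, apply the interpolation (8) in the second argument of $F$. It shows that $|\mathbb E_{\omega'}f(\omega,\omega')-X^m(\bar z(\omega))|\prec1/n$ on the box. This proves (10). □
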